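\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{When does linear convergence imply restricted strong convexity?\\
Counterexamples and a semialgebraic dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted strong convexity, the error bound and quadratic growth are equivalent sufficient conditions for linear convergence of the proximal gradient method on convex problems. They are known to be necessary when a common contraction factor applies from the first step on. We show that they are not necessary for asymptotically linear convergence from every starting point. We construct a convex function on $\RR^2$, with an $L$-Lipschitz gradient and a unique minimizer, that is flatter along a sequence than a prescribed modulus. Nevertheless, gradient descent with any constant step at most $1/L$ eventually contracts by a factor independent of the starting point. On a second such function, the step $1/L$ gives quadratic convergence from every point, while each smaller step has orbits that violate a prescribed rate, however slow. For semialgebraic convex problems we obtain a dichotomy: linear convergence from every point forces quadratic growth on bounded sets, for all such problems with a given solution set, if and only if that set is polyhedral. Finally, an $R$-linear bound that is uniform on a ball forces quadratic growth there up to one logarithmic factor, which cannot be removed in general.
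\end{abstract}

\textbf{Keywords:} restricted strong convexity, quadratic growth, error bound, proximal gradient method, necessary conditions, semialgebraic optimization

\section{Introduction}
Zhang \cite{zhang2017} proved that restricted strong convexity (RSC), the global error bound (GEB) and quadratic growth (QG) are equivalent for smooth convex functions, and that their extended versions are equivalent for composite convex problems; see also Drusvyatskiy and Lewis \cite{dl2018}. Theorem 3 of \cite{zhang2017} deduces that the proximal gradient method converges asymptotically $Q$-linearly. That is, for each starting point there is an index beyond which the distance to the solution set contracts by a fixed factor. We study how far the hypothesis of that theorem can be weakened.

Existing converse results suggest that it cannot be weakened at all. Necoara, Nesterov and Glineur \cite{nng2019}, Zhang \cite{zhang2020}, and Garrigos, Rosasco and Villa \cite{grv2023} derived growth or error bound properties from linear convergence. Luke, Teboulle and Thao \cite{ltt2020} did so for general fixed point iterations. These theorems assume that the contraction holds from the first step, uniformly over a set of starting points. For alternating projections between convex sets an asymptotic rate is enough, because the ratio of consecutive step lengths is nondecreasing \cite{ltt2020}. In the other direction, Davis, Drusvyatskiy and Jiang \cite{ddj2024} obtained nearly linear rates under fourth-order growth, but they use adaptive long steps. We know of no earlier result deciding whether asymptotically linear convergence of the constant-step method, from every starting point, forces QG.

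We show that in general it forces no prescribed modulus of growth, even in the plane with a unique minimizer (Theorem \ref{plane}). Moreover, linear convergence from every point can hold for the step $1/L$ and fail for all smaller steps. Thus no condition on the objective that ignores the step size can characterize it. These examples add to the list of pathologies of smooth convex minimization begun in works such as \cite{bp2022}. They are given by an explicit formula for the conjugate function.

Such examples oscillate between infinitely many scales, so one might expect the converse to hold for semialgebraic problems. The answer depends on the solution set. Every closed convex semialgebraic set that is not polyhedral is the solution set of a smooth convex semialgebraic function without QG on which gradient descent with step $1/L$ always terminates (Theorem \ref{curved}). If the solution set is polyhedral and the iteration map is directionally differentiable on it, as it is for semialgebraic data, then failure of QG on a bounded set produces an open set of sublinear orbits (Theorem \ref{converse}). We also determine the growth forced by a uniform $R$-linear bound (Theorem \ref{uniform}).

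Section 2 fixes the terminology. Section 3 contains the counterexamples, and Section 4 the converse theorems. Section 5 treats the constrained composition model of \cite{zhang2017}. Standard lemmas are collected in the Appendix.

\section{Notation and definitions}
We consider the problem
$$\Min_{x\in\RR^n}\ \varphi(x):=f(x)+g(x),$$
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. The solution set $\X$ is assumed nonempty, the optimal value is $\varphi^*$, and $d(x)$ is the Euclidean distance from $x$ to $\X$. The normal cone of $\X$ at $x$ is $N_\X(x)$, the relative interior is denoted by $\ri$, and $a_+=\max\{a,0\}$. The problem is \emph{semialgebraic} if $f$ and $g$ have semialgebraic epigraphs.

For a constant $\gamma\geq L$, the proximal gradient map is
$$Tx=\arg\min_z\Big\{\langle\nabla f(x),z\rangle+\frac{\gamma}{2}\|z-x\|^2+g(z)\Big\}.$$
An \emph{orbit} is a sequence $x_k=T^kx_0$. Every orbit converges to a point of $\X$ (Lemma \ref{basic}). In the smooth examples we have $g=0$ and $L=1$, and we write $Tx=x-\alpha\nabla f(x)$ with $\alpha=1/\gamma\in(0,1]$.

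\subsection{Growth properties}
\begin{definition}
A modulus is a nondecreasing function $\psi:(0,\infty)\to(0,1]$. The problem
\begin{description}
\item[(a)] has quadratic growth on bounded sets (bQG) if for every bounded set $B$ there is $\tau>0$ such that $\varphi(x)-\varphi^*\geq\frac{\tau}{2}d^2(x)$ for all $x\in B$;
\item[(b)] is $\psi$-flat if there is a bounded sequence $y_i\notin\X$ with
$$d(y_i)\to0\qquad\text{and}\qquad\frac{\varphi(y_i)-\varphi^*}{\psi(d(y_i))}\to0.$$
\end{description}
\end{definition}

\begin{remark}\label{relation}
Since $\varphi$ is lower semicontinuous, bQG fails exactly when the problem is $\psi$-flat for $\psi(r)=\min\{r^2,1\}$. The extended QG property of \cite{zhang2017} requires the inequality in (a) on a sublevel set $[\varphi\leq\varphi^*+\omega]$ with $\omega>0$. It implies bQG, because the gap exceeds $\omega$ outside that set. When $\X$ is compact, sublevel sets are bounded and the two properties coincide. By \cite[Theorem 2]{zhang2017}, a problem without bQG therefore has none of the extended RSC, GEB and QG properties, and for compact $\X$ all four are equivalent.
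\end{remark}

\subsection{Rates of convergence}
\begin{definition}
An orbit is
\begin{description}
\item[(a)] $Q$-linear if there are $\rho<1$ and $m$ with $d(x_{k+1})\leq\rho\,d(x_k)$ for all $k\geq m$;
\item[(b)] $R$-linear if there are $\rho\in(0,1)$ and $C$ with $d(x_k)\leq C\rho^k$ for all $k$;
\item[(c)] sublinear if it never reaches $\X$ and $d(x_{k+1})/d(x_k)\to1$.
\end{description}
It terminates if $x_k\in\X$ for some $k$.
\end{definition}
The constants may depend on the orbit. A $Q$-linear orbit is $R$-linear, and a sublinear orbit is not.

\section{Linear convergence without growth}

\subsection{Functions with a unique minimizer}
The functions below have a sequence of nearly flat valleys along one ray, at widely separated scales. Between two valleys an orbit is turned towards a direction from which no later valley can attract it.

\begin{theorem}\label{plane}
Let $\psi$ be a modulus and let $\varepsilon_k>0$ tend to zero. There are two $\psi$-flat convex functions $f_2,f_3:\RR^2\to\RR$, each with a $1$-Lipschitz gradient and the unique minimizer $0$, such that the following hold.
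\begin{description}
\item[(a)] For $f_2$ and every $\alpha\in(0,1]$, every orbit satisfies $\|x_{k+1}\|^2\leq(1-\frac{\alpha}{100})\|x_k\|^2$ for all large $k$.
\item[(b)] For $f_3$ and $\alpha=1$, every orbit satisfies $\|x_{k+1}\|\leq16\|x_k\|^2$ for all large $k$.
\item[(c)] For $f_3$ and every $\alpha\in(0,1)$, there is a nonempty open set of starting points for which $\limsup_k\|x_k\|/\varepsilon_k=\infty$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Consider sequences satisfying
\begin{equation}\label{scales}
r_1=\tfrac14,\qquad 0<a_j\leq r_j,\qquad r_{j+1}=a_j^{\,j+1}.
\end{equation}
Both decrease to zero, and $\sum_{i\geq j}r_i\leq2r_j$. For the present theorem, once $r_j$ is defined, choose an integer $k_j\geq j$ with $\varepsilon_{k_j}\leq r_j/j$ and put
\begin{equation}\label{choice}
a_j=\min\{\psi(r_j),\ r_j/(jk_j)\}.
\end{equation}
Let $e=(1,0)$, $w=(\cos\frac{2\pi}{3},\sin\frac{2\pi}{3})$ and $s(y)=\|y\|+\langle w,y\rangle$. The function $s$ is convex, and $0\leq s(y)\leq2\|y\|$. For $p\in\{2,3\}$ define
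\begin{equation}\label{def}
f_p(x)=\max_{y\in\RR^2}\Big\{\langle x,y\rangle-\frac12\|y\|^2-\frac1p s(y)^p-\sum_{j\geq1}r_j(\langle e,y\rangle-a_j)_+\Big\}.
\end{equation}
This is the conjugate of a $1$-strongly convex function. Hence it is convex, its gradient is $1$-Lipschitz, and $y=\nabla f_p(x)$ is the maximizer. The optimality condition reads
\begin{equation}\label{kkt}
x=y+\mu(y+\|y\|w)+te,\qquad
\sum_{j:\,a_j<\langle e,y\rangle}r_j\ \leq\ t\ \leq\sum_{j:\,a_j\leq\langle e,y\rangle}r_j,
\end{equation}
where $\mu=s(y)^{p-1}/\|y\|$ if $y\neq0$, and $\mu=0$ otherwise. In particular, $y=0$ forces $x=0$. As $f_p\geq0=f_p(0)$, the origin is the only minimizer. Keeping only the $j$th hinge term in \eqref{def} gives
\begin{equation}\label{flat}
f_p(r_je)\leq r_ja_j.
\end{equation}
Thus $f_p$ is $\psi$-flat by \eqref{choice}. Steps 2--4 use only \eqref{scales}.

We have $\mu\leq2$ for $p=2$ and $\mu\leq4\|y\|$ for $p=3$. Consequently
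\begin{equation}\label{small}
\|x-te\|\leq5\|y\|\quad(p=2),\qquad\qquad \|x-y-te\|\leq8\|y\|^2\quad(p=3).
\end{equation}
Cocoercivity of the gradient gives $\|y\|^2\leq\langle x,y\rangle$, and convexity gives $f_p(x)\leq\langle x,y\rangle$. Therefore $\|y\|\leq\|x\|$ and
\begin{equation}\label{descent}
\|x\|^2-\|Tx\|^2\geq\alpha\langle x,y\rangle\geq\alpha\max\{\|y\|^2,f_p(x)\}.
\end{equation}
Finally, solving \eqref{kkt} for $y$ yields
\begin{equation}\label{cone}
Tx=Ax+Bw+Ce,\qquad A=\frac{1+\mu-\alpha}{1+\mu},\quad B=\frac{\alpha\mu\|y\|}{1+\mu},\quad C=\frac{\alpha t}{1+\mu}.
\end{equation}
All three coefficients are nonnegative.

\emph{Step 2: two invariant sectors.} Put
$$W=\{0\}\cup\{x:-\tfrac{\pi}{6}\leq\arg x\leq\tfrac{3\pi}{4}\},\qquad
W_0=\{0\}\cup\{x:\tfrac{7\pi}{12}\leq\arg x\leq\tfrac{3\pi}{4}\}.$$
The set $W$ is a convex cone containing $e$ and $w$, so $T(W)\subseteq W$ by \eqref{cone}.

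Let $0\neq x\in W_0$, and let $y^0$ be the maximizer in \eqref{def} when the hinge terms are deleted. Then $y^0\neq0$ and $x=(1+\mu^0)y^0+\mu^0\|y^0\|w$ for some $\mu^0\geq0$. This is a combination of the unit vectors $y^0/\|y^0\|$ and $w$, with the larger coefficient on the first. So the angle between $y^0$ and $w$ is at most twice the angle between $x$ and $w$, hence at most $\pi/6$. It follows that $\langle e,y^0\rangle\leq0$. The hinge terms are nonnegative and vanish at $y^0$, so $y=y^0$ and $t=0$. By \eqref{cone}, $T(W_0)\subseteq W_0$.

\emph{Step 3: if $p=2$ or $\alpha=1$, then every orbit that meets $W$ enters $W_0$.}
Here $c$ denotes positive constants depending only on $\alpha$. Let $\ell(x)$ be the inner product of $x$ with $(\cos\frac\pi6,\sin\frac\pi6)$. Then $\ell(w)=0$, $\ell(e)=\sqrt3/2$, and $\ell(x)\geq\|x\|/4$ on $W\setminus W_0$. On this set the ratio
$$q(x)=\langle w,x\rangle/\ell(x)$$
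takes values in $[-4,4]$. Fix $x\in W\setminus W_0$ with $\|x\|\leq1$, so that $\mu\leq4$.

If $t>\|x\|/8$, then $\|Tx\|\geq\ell(Tx)\geq C\ell(e)\geq c\|x\|$.

If $t\leq\|x\|/8$, then \eqref{kkt} gives $(1+\mu)\ell(y)=\ell(x)-t\ell(e)\geq\|x\|/8$. Thus $\|y\|\geq\ell(y)\geq\|x\|/40$. The identity $s(y)(\|y\|-\langle w,y\rangle)=\ell(y)^2$ now gives $s(y)\geq c\|x\|$, so $\mu\geq c\|x\|^{p-2}$. Hence $A\geq\mu/5\geq c\|x\|$ and $\|Tx\|\geq A\ell(x)\geq c\|x\|^2$. Moreover,
$$\frac{Tx}{A\|x\|}=\frac{x}{\|x\|}+bw+\zeta e,\qquad
b=\frac{\alpha\mu}{1+\mu-\alpha}\cdot\frac{\|y\|}{\|x\|}\in[c,1],\qquad
0\leq\zeta\leq\frac{t}{c\|x\|^2}.$$
The lower bound on $b$ is where we use that $p=2$ or $\alpha=1$. Adding $bw$ to $x/\|x\|$ raises $q$ by at least $b$. Adding $\zeta e$ then changes $q$ by at most a constant multiple of $\zeta$.

Combining the two cases, we find $c_0\in(0,\frac18]$ such that all these points $x$ satisfy
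\begin{equation}\label{turn}
\|Tx\|\geq c_0\|x\|^2,\qquad\text{and}\qquad t\leq c_0\|x\|^2\ \Longrightarrow\ q(Tx)\geq q(x)+c_0.
\end{equation}

Suppose that an orbit stays in $W\setminus W_0$ from some index on. It tends to $0$ without reaching it. Fix an integer $M>8/c_0$. For large $j$, let $k$ be the first index with $\|x_k\|<a_j$. Then \eqref{turn} applies from $x_{k-1}$ on, and
$$c_0\|x_{k+i}\|\geq(c_0a_j)^{2^{i+1}},\qquad 0\leq i<M.$$
At each of these iterates $\langle e,y\rangle<a_j$, so $t\leq2r_{j+1}=2a_j^{\,j+1}$. For large $j$ this is below $c_0\|x_{k+i}\|^2$ for every $i<M$. By \eqref{turn}, $q(x_{k+M})-q(x_k)\geq Mc_0>8$, a contradiction.

\emph{Step 4: proof of (a) and (b).} The sector $V=\{x\neq0:|\arg x|<\pi/6\}$ lies in $W\setminus W_0$. By Steps 2 and 3, every orbit is eventually outside $V$. A point $x\notin V$ has distance at least $\|x\|/2$ from the ray $\RR_+e$.

For $p=2$ and $x\notin V$, \eqref{small} therefore gives $\|y\|\geq\|x\|/10$, and \eqref{descent} proves (a). For $p=3$ and $\alpha=1$ we have $Tx=x-y$. If $Tx\notin V$, then \eqref{small} gives $\|Tx\|\leq16\|y\|^2\leq16\|x\|^2$, which proves (b).

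\emph{Step 5: proof of (c).} Let $p=3$ and $\alpha<1$. Take any $x_0$ with
$$0<\|x_0\|<(1-\alpha)/100,\qquad|\arg x_0|<\pi/12.$$
Suppose that $x=x_k\in V$, and put $z=(1-\alpha)x+\alpha te$. Then $|\arg z|\leq|\arg x|$ and $\|z\|\geq(1-\alpha)\|x\|$. By \eqref{small},
\begin{equation}\label{near}
\|Tx-z\|\leq8\alpha\|y\|^2\leq0.08(1-\alpha)\|x\|.
\end{equation}
So $Tx\neq0$, and by \eqref{descent} the angle between $Tx$ and $z$ is at most
$$\frac{\pi}{2}\cdot\frac{8\alpha\|y\|^2}{(1-\alpha)\|x\|}\leq\frac{8\pi}{1-\alpha}\big(\|x\|-\|Tx\|\big).$$
These bounds sum to less than $0.08\pi<\pi/12$. By induction the whole orbit stays in $V$.

Write $\xi_k=\langle e,x_k\rangle\geq\frac{\sqrt3}{2}\|x_k\|$. By \eqref{near}, $\xi_{k+1}\geq(1-\alpha)\xi_k/2$. Fix $j$ with $r_j\leq\xi_0$, and consider $y=\nabla f_3(x_k)$. If $\langle e,y\rangle\leq a_j$, then $\xi_{k+1}\geq\xi_k-a_j$. Otherwise $t\geq r_j$, and \eqref{small} gives $\xi_k\geq r_j-8\|x_k\|^2\geq r_j-\xi_k$. In that case $\xi_{k+1}\geq(1-\alpha)r_j/4$. Induction yields
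$$\xi_k\geq(1-\alpha)r_j/4-ka_j\qquad\text{for all }k.$$
With $k=k_j$ and \eqref{choice}, we get $\|x_{k_j}\|/\varepsilon_{k_j}\geq j(1-\alpha)/4-1$ for all large $j$. This proves (c).
\end{proof}

\subsection{Solution sets that are not polyhedral}
The next examples use a different mechanism. An orbit approaches its limit along normal directions, so only the growth in those directions matters. Part (a) below is a known property of Fej\'er monotone sequences \cite{bkw2023}; we include its short proof. Part (b) recovers, as a limit, the rate of \cite[Theorem 3]{zhang2017} under a hypothesis at a single point.

\begin{proposition}\label{normal}
Let $x_k\to\bar x$ be an orbit that does not terminate, and put $e_k=\|x_k-\bar x\|$.
\begin{description}
\item[(a)] All cluster points of $(x_k-\bar x)/e_k$ lie in $N_\X(\bar x)$, and $d(x_k)/e_k\to1$.
\item[(b)] Let $\tau>0$. If $\liminf_{t\downarrow0,\,v\to u}(\varphi(\bar x+tv)-\varphi^*)/t^2\geq\tau/2$ for every unit vector $u\in N_\X(\bar x)$, then
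$$\limsup_k\frac{d(x_{k+1})}{d(x_k)}\leq\sqrt{\frac{\gamma}{\gamma+\tau}}.$$
\item[(c)] Some unit vector $u\in N_\X(\bar x)$ satisfies $\liminf_{t\downarrow0,\,v\to u}(\varphi(\bar x+tv)-\varphi^*)/t=0$.
\end{description}
\end{proposition}
\begin{proof}
For $z\in\X$ we have $\|\bar x-z\|\leq\|x_k-z\|$, that is, $2\langle x_k-\bar x,z-\bar x\rangle\leq e_k^2$. Dividing by $e_k$ shows that every cluster point $u$ is normal. Since $\langle u,x_k-\bar x\rangle\leq d(x_k)\leq e_k$, part (a) follows by passing to subsequences.

In (b), part (a) gives $\liminf_k(\varphi(x_k)-\varphi^*)/e_k^2\geq\tau/2$. By \eqref{bt}, $\varphi(x_{k+1})-\varphi^*+\frac\gamma2e_{k+1}^2\leq\frac\gamma2e_k^2$. This bounds $\limsup_k e_{k+1}/e_k$, and (a) transfers the bound to $d$.

For (c), the vector $\gamma(x_k-x_{k+1})+\nabla f(x_{k+1})-\nabla f(x_k)$ belongs to $\partial\varphi(x_{k+1})$ and tends to zero. Hence $\varphi(x_k)-\varphi^*=o(e_k)$, and any cluster point from (a) will do.
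\end{proof}

\begin{theorem}\label{curved}
Let $\X\subset\RR^n$ be a nonempty closed convex set that is not polyhedral, and assume that it is compact or semialgebraic. For every modulus $\psi$ there is a $\psi$-flat convex function $f$, with a $1$-Lipschitz gradient and solution set $\X$, such that:
\begin{description}
\item[(a)] for $\alpha=1$, every orbit terminates;
\item[(b)] for $\alpha\in(0,1)$, every orbit terminates or satisfies $d(x_{k+1})/d(x_k)\to1-\alpha$;
\item[(c)] $T$ is directionally differentiable at every point of $\X$.
\end{description}
If $\X$ and $\psi$ are semialgebraic, then so is $f$.
\end{theorem}
\begin{proof}
We may assume that $\X$ has interior points. Otherwise, construct $f$ on the affine hull and add half the squared norm of the orthogonal component, which each step multiplies by $1-\alpha$.

\emph{Step 1: construction.} Call a boundary point regular if it has only one unit outer normal. By \cite[Theorem 18.8]{rock1970}, $\X$ is the intersection of its supporting halfspaces at regular points. So there are infinitely many normals at regular points. For some $R$, infinitely many of them occur at regular points of norm at most $R$. This is clear for compact $\X$. For semialgebraic $\X$, it holds because an infinite semialgebraic set is uncountable. Let $u_0$ be an accumulation point of these normals.

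Let $\sigma$ be the support function of $\X$. For $r>0$ put
\begin{align*}
U_r&=\{u:\|u\|=1,\ 0<\|u-u_0\|<r\},\\
A_r&=\{y:\|y\|\leq R+1,\ \langle u,y\rangle\leq\sigma(u)\text{ for all unit }u\notin U_r\}.
\end{align*}
The sets $A_r$ are nonempty, compact and increasing in $r$. Their intersection lies in $\X$. Hence
$$\Delta(r):=\max_{y\in A_r}d(y)$$
is nondecreasing and tends to zero as $r\downarrow0$.

Also $\Delta(r)>0$. To see this, take a regular point $x$ with $\|x\|\leq R$ whose normal $\hat u$ lies in $U_r$. The function $u\mapsto\sigma(u)-\langle u,x\rangle$ is lower semicontinuous and positive on the compact set of unit vectors outside $U_r$. It is therefore bounded below there by some $c\in(0,1]$, and $x+c\hat u\in A_r\setminus\X$.

Set $\delta(u_0)=1$ and $\delta(u)=\psi(\Delta(\|u-u_0\|))$ for the other unit vectors. Define
\begin{equation}\label{hdef}
h(x)=\sup_{\|u\|=1}\delta(u)\big(\langle u,x\rangle-\sigma(u)\big)_+,\qquad
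f(x)=\min_z\Big\{h(z)+\frac12\|z-x\|^2\Big\}.
\end{equation}
The function $h$ is convex, satisfies $0\leq h\leq d$, and vanishes exactly on $\X$. Its Moreau envelope $f$ is convex, has a $1$-Lipschitz gradient and the same minimizers, and satisfies $0\leq f\leq h$. If $\X$ and $\psi$ are semialgebraic, so are $\Delta$, $h$ and $f$, by the Tarski--Seidenberg theorem \cite{bcr1998}.

Choose $y_r\in A_r$ with $d(y_r)=\Delta(r)$. Only vectors $u\in U_r$ contribute to $h(y_r)$, so $f(y_r)\leq\psi(d(y_r))\,d(y_r)$. Letting $r\downarrow0$ shows that $f$ is $\psi$-flat.

\emph{Step 2: the orbits.} We have $T=(1-\alpha)I+\alpha P$, where $P$ is the proximal map of $h$. For $\bar x\in\X$ and a unit vector $u\in N_\X(\bar x)$,
\begin{equation}\label{sharp}
h(\bar x+tv)\geq t\,\delta(u)\langle u,v\rangle\qquad(t>0,\ v\in\RR^n).
\end{equation}
For $\alpha=1$, $T$ is also the proximal gradient map of the problem $0+h$ with $\gamma=1$. Since $\delta(u)>0$, \eqref{sharp} rules out the conclusion of Proposition \ref{normal}(c). This proves (a).

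Let $C$ be the tangent cone of $\X$ at $\bar x$. The vector $p_t=(P(\bar x+tv)-\bar x)/t$ minimizes
$$p\mapsto h(\bar x+tp)/t^2+\tfrac12\|p-v\|^2.$$
Comparison with $p=0$ shows that $p_t$ is bounded. With \eqref{sharp}, it also gives $\delta(u)\langle u,p_t\rangle\leq t\|v\|^2/2$ for every unit normal $u$. So the cluster points of $p_t$ as $t\downarrow0$ lie in $C$. If $p$ is a feasible direction of $\X$ at $\bar x$, then $\|p_t-v\|\leq\|p-v\|$ for small $t$. Such directions are dense in $C$. Hence $p_t$ converges to the projection of $v$ onto $C$, which proves (c).

This projection is zero for normal vectors, and the convergence is uniform for bounded $v$ (Lemma \ref{deriv}). Along an orbit that does not terminate, Proposition \ref{normal}(a) therefore gives $\|Px_k-\bar x\|=o(e_k)$. Thus $e_{k+1}/e_k\to1-\alpha$, and (b) follows.
\end{proof}

\begin{remark}
Taking $\psi(r)=\min\{r^q,1\}$ with an integer $q\geq2$ gives semialgebraic examples without growth of order $q$. Termination of proximal iterations is usually derived from weak sharp minima \cite{ferris1991}, whereas \eqref{sharp} has no uniform constant. A similar gap between pointwise and uniform regularity is known for intersections of convex sets \cite{bbt2000}. The geometry of Step 1 is related to the characterization of polyhedra by hidden sets in \cite{bh2011}.
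\end{remark}

\section{Converse analysis}

\subsection{Polyhedral solution sets}
For sufficiently smooth maps, slow orbits can be found on a center manifold. The next proof uses an invariant cone instead, and needs only directional derivatives.

\begin{theorem}\label{converse}
Suppose that $\X$ is polyhedral and that $T$ is directionally differentiable at every point of $\X$. Then exactly one of the following holds:
\begin{description}
\item[(a)] the problem has bQG, and every orbit is $Q$-linear;
\item[(b)] there is a nonempty open set of starting points whose orbits are sublinear.
\end{description}
\end{theorem}
\begin{proof}
Normalize $\varphi^*=0$. Under bQG every orbit is $Q$-linear, by Proposition \ref{normal}(b). We assume that bQG fails and prove (b).

\emph{Step 1: flat directions.} For $x\in\X$, let $K(x)$ be the closed cone of fixed points of $T'(x;\cdot)$. Then
\begin{equation}\label{K}
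v\in K(x)\iff\varphi(x+t_iv_i)=o(t_i^2)\ \text{ for some }t_i\downarrow0,\ v_i\to v.
\end{equation}
Indeed, if the right side holds, the first inequality in \eqref{values} shows that $T$ moves $x+t_iv_i$ by $o(t_i)$. So $T'(x;v)=v$. Conversely, if $v\in K(x)$, then $v_t=(T(x+tv)-x)/t\to v$. The second inequality in \eqref{values} gives $\varphi(x+tv_t)\leq\gamma t^2\|v-v_t\|\|v\|=o(t^2)$.

If $x=\lambda p+(1-\lambda)z$ with $p,z\in\X$ and $\lambda\in(0,1)$, convexity gives
\begin{equation}\label{transport}
\varphi(x+\lambda tv)\leq\lambda\varphi(p+tv).
\end{equation}
Hence $K(p)\subseteq K(x)$ whenever $p$ lies in a face $F$ of $\X$ and $x\in\ri F$. In particular, $K(x)$ has a constant value $K_F$ on $\ri F$, and $F\subseteq F'$ implies $K_F\subseteq K_{F'}$. We write $N_F$ for the constant value of the normal cone on $\ri F$. Here $\X$ itself counts as a face.

\emph{Step 2: choice of a face.} Take a bounded sequence $y_i\notin\X$ with $t_i=d(y_i)\to0$ and $\varphi(y_i)=o(t_i^2)$. Write $y_i=p_i+t_iv_i$, where $p_i$ is the projection onto $\X$. There are finitely many faces. So we may assume that all $p_i$ lie in the relative interior of one face $F$, and that $v_i$ tends to a unit vector $v\in N_F$.

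Fix $x\in\ri F$. As the $p_i$ are bounded, a single $\lambda\in(0,1)$ makes $(x-\lambda p_i)/(1-\lambda)\in F$ for all $i$. By \eqref{transport} and \eqref{K}, $v\in K_F$. Thus $K_F\cap N_F\neq\{0\}$.

From now on, let $F$ be a maximal face with this property. Translate so that $0\in\ri F$, and put
$$E=\operatorname{span}F,\qquad Y=E^\perp,\qquad\Sigma=\{v\in K_F\cap N_F:\|v\|=1\}\subseteq Y.$$
Each $v\in\Sigma$ exposes a face $F'\supseteq F$ with $v\in K_{F'}\cap N_{F'}$. By maximality, $F'=F$. The tangent cone of $\X$ at $0$ is the sum of $E$ and a cone generated by finitely many nonzero vectors $b_i\in Y$. Small positive multiples of $b_i$ lie in $\X\setminus F$, so $\langle v,b_i\rangle<0$. Since $\Sigma$ is compact, there is $\eta\in(0,\frac14]$ such that
\begin{equation}\label{interior}
v\in Y,\quad\operatorname{dist}(v,\Sigma)\leq\eta\quad\Longrightarrow\quad v\in N_F.
\end{equation}

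\emph{Step 3: motion along the face.} Choose $\delta>0$ so that the closed ball of radius $2\delta$ in $E$ lies in $\ri F$. Let $z\in E$ with $\|z\|\leq\delta$, let $v\in Y$, and let $k\geq0$. Decompose
$$T^k(z+v)=z'+v',\qquad T^kv=z''+v''$$
according to $E\oplus Y$. For $c\in E$ with $\|c\|\leq\delta$, the point $z+c$ is fixed by $T$. Nonexpansiveness gives
$$\|z'-z-c\|^2+\|v'\|^2\leq\|c\|^2+\|v\|^2.$$
Expanding and maximizing over $c$, we obtain
\begin{equation}\label{drift}
\|v'\|\leq\|v\|,\qquad\|z'-z\|\leq\frac{\|v\|^2}{2\delta}.
\end{equation}
Likewise $\|z''\|\leq\|v\|^2/(2\delta)$, so $z'-z''$ is within $\|v\|^2/\delta$ of $z$. Nonexpansiveness also gives $\|z'-z''\|^2+\|v'-v''\|^2\leq\|z\|^2$. Therefore
\begin{equation}\label{holder}
\|v'-v''\|^2\leq\frac{2\|z\|}{\delta}\|v\|^2.
\end{equation}

\emph{Step 4: an invariant set of directions.} Let $S=T'(0;\cdot)$. By \eqref{drift}, $S$ maps $Y$ into $Y$. Put
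$$\Omega=\{u\in Y:\|u\|=1,\ \operatorname{dist}(u,\Sigma)\leq\eta\}.$$
By Lemma \ref{deriv}, $S^ku$ converges to a fixed point $S^\infty u$ of $S$, uniformly for $u\in\Omega$. Since $S$ is nonexpansive and fixes $\Sigma$ pointwise, $S^\infty u$ is within $\eta$ of $\Sigma$. Thus $\|S^\infty u\|\geq3/4$, and $S^\infty u/\|S^\infty u\|\in\Sigma$ by \eqref{interior}.

Choose $M\geq1$ with $\|S^Mu-S^\infty u\|\leq\eta/9$ on $\Omega$. By Lemma \ref{deriv} and \eqref{holder}, there is $\epsilon\in(0,\delta]$ with the following property. For $z\in E$ with $\|z\|\leq\epsilon$, $0<t\leq\epsilon$ and $u\in\Omega$, the $Y$-component $v'$ of $T^M(z+tu)$ satisfies
$$\|v'/t-S^\infty u\|\leq\eta/3.$$
Then $v'\neq0$, and its direction is within $2(\eta/3)/(3/4)<\eta$ of $\Sigma$. So $v'/\|v'\|\in\Omega$.

Consider the starting points $x_0=z+tu$ with $z\in E$, $\|z\|<\epsilon/2$, $0<t<\epsilon$, and $u\in Y$ a unit vector with $\operatorname{dist}(u,\Sigma)<\eta$. They form a nonempty open set. By \eqref{drift}, both components of every iterate have norm at most $\epsilon$. Induction gives
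$$x_{jM}=z_j+t_ju_j,\qquad z_j\in\ri F,\quad t_j>0,\quad u_j\in\Omega\subseteq N_F.$$
Hence $d(x_{jM})=t_j>0$, and the orbit does not terminate. Since it converges to a point $\bar x\in\X$, we have $t_j\to0$ and $\bar x=\lim z_j\in\ri F$. By \eqref{drift}, $\|\bar x-z_j\|\leq t_j^2/(2\delta)$.

\emph{Step 5: the orbit is sublinear.} The map $\bar S=T'(\bar x;\cdot)$ also fixes $\Sigma$ pointwise, because $K(\bar x)=K_F$. So $\|\bar S^iu_j\|\geq3/4$ for all $i$ and $j$. For fixed $i$, Lemma \ref{deriv} gives
$$\frac{x_{jM+i}-\bar x}{t_j}-\bar S^iu_j\to0\qquad(j\to\infty).$$
With the first inequality in \eqref{tail}, this yields $d(x_{jM+i})\geq t_j/4$ for large $j$.

Fix $m\geq1$. For large $k$, choose $j$ with $m\leq k-jM<m+M$. Then $d(x_k)\geq d(x_{jM+m+M})\geq t_j/4$. Step lengths are nonincreasing, so \eqref{tail} gives $m\|x_k-x_{k+1}\|^2\leq2t_j^2$. Therefore
$$\limsup_k\frac{\|x_k-x_{k+1}\|}{d(x_k)}\leq4\sqrt{2/m}.$$
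As $m$ is arbitrary, $d(x_{k+1})/d(x_k)\to1$.
\end{proof}

\begin{corollary}\label{dichotomy}
For a nonempty closed convex semialgebraic set $\X\subseteq\RR^n$, the following are equivalent:
\begin{description}
\item[(a)] $\X$ is polyhedral;
\item[(b)] every semialgebraic problem with solution set $\X$ whose orbits are all $R$-linear, for some $\gamma\geq L$, has bQG.
\end{description}
\end{corollary}
\begin{proof}
Theorem \ref{converse} and Lemma \ref{deriv} show that (a) implies (b). If (a) fails, apply Theorem \ref{curved} with $\psi(r)=\min\{r^2,1\}$.
\end{proof}

\begin{remark}
Neither hypothesis of Theorem \ref{converse} can be dropped. The solution set in Theorem \ref{plane} is a point, and the map in Theorem \ref{curved} is directionally differentiable on $\X$. For a semialgebraic problem with a unique minimizer, Theorem \ref{converse} and Remark \ref{relation} show that the extended RSC property is equivalent to $R$-linear convergence from a dense set of starting points.
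\end{remark}

\subsection{Uniform rates}
The proof of \cite[Theorem 3]{zhang2017} provides an index $m$ that is bounded on bounded sets of starting points. With this extra uniformity, growth is necessary, by a simple variant of the known converse arguments. A uniform $R$-linear bound gives exactly one logarithm less.

\begin{theorem}\label{uniform}
Let $B$ be a closed ball and let $\rho\in(0,1)$.
\begin{description}
\item[(a)] If there is one index $m$ with $d(x_{k+1})\leq\rho\,d(x_k)$ for all $k\geq m$ and all $x_0\in B$, then quadratic growth holds on $B$.
\item[(b)] If there is one constant $C$ with $d(x_k)\leq C\rho^k$ for all $k\geq0$ and all $x_0\in B$, then
$$\varphi(x)-\varphi^*\geq\frac{\gamma\,d^2(x)}{8\big\lceil\log(2C/d(x))/\log(1/\rho)\big\rceil},\qquad x\in B\setminus\X.$$
If, in addition, the problem is semialgebraic, then quadratic growth holds on $B$.
\item[(c)] There is a convex function $f$ on $\RR^2$, with a $1$-Lipschitz gradient, unique minimizer $0$ and $f(0)=0$, such that $f(x)\leq\|x\|^2/\log(1/\|x\|)$ along a sequence of nonzero points tending to $0$. For every $\alpha\in(0,1]$, all its orbits are $Q$-linear and satisfy
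$$\|x_k\|\leq\max\{4,\|x_0\|\}\exp(-\alpha k/144).$$
\end{description}
\end{theorem}
\begin{proof}
Let $x_0=x$, and suppose that $d(x_k)\leq d(x)/2$ with $k\geq1$. By \eqref{values} and the Cauchy--Schwarz inequality,
$$\varphi(x)-\varphi^*\geq\frac\gamma2\sum_{i<k}\|x_i-x_{i+1}\|^2\geq\frac{\gamma}{2k}\|x-x_k\|^2\geq\frac{\gamma\,d^2(x)}{8k}.$$
Taking $k=m+\lceil\log2/\log(1/\rho)\rceil$ proves (a). Taking for $k$ the ceiling in (b) proves the inequality there.

Suppose that the problem in (b) is semialgebraic and that quadratic growth fails on $B$. Then the semialgebraic function
$$r\mapsto\inf\{(\varphi(x)-\varphi^*)/d^2(x):x\in B,\ d(x)\geq r\}$$
tends to zero as $r\downarrow0$. It is therefore $O(r^a)$ for some $a>0$ \cite{bcr1998}, which contradicts the logarithmic lower bound.

For (c), take $f=f_2$ from \eqref{def}, with $a_j=r_j/\log(1/r_j)$ in \eqref{scales}. The upper bound on $f$ is \eqref{flat}. The orbits are $Q$-linear by Steps 2--4 in the proof of Theorem \ref{plane}.

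Given $x\neq0$, let $j\geq0$ be the least index with $\|x\|\geq4r_{j+1}$. Put $\lambda=\min\{\|x\|/10,a_j\}$, where $a_0=\infty$. Testing \eqref{def} with $y=\lambda x/\|x\|$ gives
$$f(x)\geq\lambda\|x\|-\tfrac52\lambda^2-2r_{j+1}\lambda\geq\lambda\|x\|/4.$$
By \eqref{descent}, $\|x\|-\|Tx\|\geq\alpha\lambda/8$.

Let $R=\max\{4,\|x_0\|\}$ and suppose that $r=\|x_k\|>0$. Among the first $k$ steps, at most $(80/\alpha)\log(R/r)$ have $\lambda=\|x\|/10$. A step with $\lambda=a_j$ starts at norm below $4r_j$. There are at most $32r_j/(\alpha a_j)=(32/\alpha)\log(1/r_j)$ such steps, and none unless $4r_j>r$. The numbers $\log(1/r_j)$ at least double from one index to the next, so these steps total at most $(64/\alpha)\log(4/r)$. Hence $k\leq(144/\alpha)\log(R/r)$, as required.
\end{proof}

\section{A case study: composition minimization over a curved set}
Theorem 4 of \cite{zhang2017} concerns a strongly convex function with Lipschitz gradient, composed with a linear map and minimized over a polyhedron $Q$. It establishes the modified RSC and QG properties, and hence linear convergence of projected gradient descent.

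Now let $Q$ be any closed convex semialgebraic set, and let the objective be semialgebraic. If the solution set is polyhedral, Corollary \ref{dichotomy} shows that linear convergence from every point still requires bQG. Without that assumption, even termination does not require it, already for least squares with a single equation.

\begin{theorem}
For an integer $q\geq2$, let $Q\subset\RR^2\times\RR$ be the closed convex semialgebraic set of points $(x,s)$ satisfying
$$s\geq0,\qquad s\geq x_1-1,\qquad s\geq\Big(\frac{1-u_1}{2}\Big)^q(\langle u,x\rangle-1)\quad\text{for all unit }u\in\RR^2,$$
where subscripts denote coordinates. For the problem
$$\Min_{(x,s)\in Q}\ \tfrac12(s+1)^2,$$
every orbit terminates, for every $\gamma\geq1$. Yet the problem is $\psi$-flat for $\psi(r)=\min\{r^q,1\}$.
\end{theorem}
\begin{proof}
Let $D$ be the closed unit disc. The set $Q$ is the epigraph of a function $h$ of the form \eqref{hdef}, built from $D$ with the positive weights $\delta((1,0))=1$ and $\delta(u)=((1-u_1)/2)^q$ otherwise. So the solution set is $D\times\{0\}$, and the objective gap on $Q$ is $s+s^2/2$.

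Suppose that an orbit does not terminate. Proposition \ref{normal}(c) gives a minimizer $(\bar x,0)$ and feasible points $(\bar x+t_iv_i,t_is_i)$ with $t_i\downarrow0$ and $s_i\to0$, where $v_i$ tends to a unit normal $u$ of $D$ at $\bar x$. But \eqref{sharp} gives $s_i\geq\delta(u)\langle u,v_i\rangle\to\delta(u)>0$, a contradiction.

For flatness, take $y=(1,b)$ with $0<b\leq1$. Its distance from $D$ lies between $b^2/3$ and $b^2/2$. If a unit vector $u$ satisfies $\langle u,y\rangle>1$, then
$$0<1-u_1<bu_2\leq b\sqrt{2(1-u_1)},$$
so $(1-u_1)/2<b^2$. Thus $h(y)\leq b^{2q+2}/2$. The feasible point $(y,h(y))$ has objective gap at most $b^{2q+2}$ and distance at least $b^2/3$ from the solution set. Letting $b\downarrow0$ finishes the proof.
\end{proof}

\begin{remark}
For $\gamma=1$ the iteration consists of alternating projections between $Q$ and the disjoint plane $\{s=-1\}$. In \cite{bbs2021}, termination in this situation is derived from an error bound. The example shows that every orbit can terminate even though $Q$ and its supporting plane $\{s=0\}$ are not boundedly linearly regular.
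\end{remark}

\section{Appendix}
\begin{lemma}[\cite{bc2017,bt2009}]\label{basic}
Let $\gamma\geq L$. The fixed point set of $T$ is $\X$, and for all $x,y\in\RR^n$,
\begin{align}
\|Tx-Ty\|^2+\tfrac12\|(x-Tx)-(y-Ty)\|^2&\leq\|x-y\|^2,\label{avg}\\
\varphi(Tx)+\tfrac\gamma2\|Tx-y\|^2&\leq\varphi(y)+\tfrac\gamma2\|x-y\|^2.\label{bt}
\end{align}
If a map on $\RR^n$ satisfies \eqref{avg} and has a fixed point, then each of its orbits converges to a fixed point. Furthermore,
\begin{equation}\label{values}
\varphi(x)-\varphi(Tx)\geq\tfrac\gamma2\|x-Tx\|^2,\qquad\varphi(Tx)-\varphi^*\leq\gamma\|x-Tx\|\,d(x).
\end{equation}
Along an orbit of $T$ with limit $\bar x$, both $d(x_k)$ and $\|x_k-x_{k+1}\|$ are nonincreasing, and
\begin{equation}\label{tail}
\|x_k-\bar x\|\leq2d(x_k),\qquad\sum_{i\geq k}\|x_i-x_{i+1}\|^2\leq2d^2(x_k).
\end{equation}
\end{lemma}
\begin{proof}
The map $T$ is a composition of two firmly nonexpansive maps, which gives \eqref{avg}. For this fact, the fixed point set, and the convergence of averaged iterations, see \cite{bc2017}. Inequality \eqref{bt} is \cite[Lemma 2.3]{bt2009}. Taking $y=x$ in it, and then taking for $y$ the projection of $x$ onto $\X$, gives \eqref{values}. The monotonicity statements follow from nonexpansiveness. If $y$ is the projection of $x_k$ onto $\X$, then $\|\bar x-y\|\leq d(x_k)$, which gives the first part of \eqref{tail}. Summing \eqref{avg} with this $y$ gives the second.
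\end{proof}

\begin{lemma}\label{deriv}
Let $x\in\X$, and suppose that $Sv=T'(x;v):=\lim_{t\downarrow0}(T(x+tv)-x)/t$ exists for all $v$. Then $S$ is positively homogeneous and satisfies \eqref{avg}. Uniformly for $v$ in bounded sets,
\begin{description}
\item[(a)] $(T^k(x+tv)-x)/t\to S^kv$ as $t\downarrow0$, for each fixed $k$;
\item[(b)] $S^kv$ converges to a fixed point of $S$ as $k\to\infty$.
\end{description}
For a semialgebraic problem, $S$ exists at every $x\in\X$.
\end{lemma}
\begin{proof}
The maps $S_tv=(T(x+tv)-x)/t$ fix $0$ and satisfy \eqref{avg}. So does their limit $S$, which is positively homogeneous by its definition. Pointwise convergence of nonexpansive maps on $\RR^n$ is uniform on bounded sets. This gives (a), since the quotient there equals $S_t^kv$. Together with Lemma \ref{basic}, it also gives (b). For a semialgebraic problem, $t\mapsto S_tv$ is a bounded semialgebraic curve, and so has a limit as $t\downarrow0$ \cite{bcr1998}.
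\end{proof}

\begin{thebibliography}{99}
\bibitem{bh2011} T. Banakh and I. Hetman. A ``hidden'' characterization of polyhedral convex sets. \emph{Studia Math.} 206, 2011.

\bibitem{bbt2000} H. H. Bauschke, J. M. Borwein and P. Tseng. Bounded linear regularity, strong CHIP, and CHIP are distinct properties. \emph{J. Convex Anal.} 7, 2000.

\bibitem{bc2017} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition. Springer, 2017.

\bibitem{bkw2023} H. H. Bauschke, M. Krishan Lal and X. Wang. Directional asymptotics of Fej\'er monotone sequences. \emph{Optim. Lett.} 17, 2023.

\bibitem{bt2009} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem{bbs2021} R. Behling, Y. Bello-Cruz and L.-R. Santos. Infeasibility and error bound imply finite convergence of alternating projections. \emph{SIAM J. Optim.} 31, 2021. arXiv:2008.03354.

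\bibitem{bcr1998} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bp2022} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022. arXiv:2001.07999.

\bibitem{ddj2024} D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

\bibitem{dl2018} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43, 2018. arXiv:1602.06661.

\bibitem{ferris1991} M. C. Ferris. Finite termination of the proximal point algorithm. \emph{Math. Program.} 50, 1991.

\bibitem{grv2023} G. Garrigos, L. Rosasco and S. Villa. Convergence of the forward-backward algorithm: beyond the worst-case with the help of geometry. \emph{Math. Program.} 198, 2023.

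\bibitem{ltt2020} D. R. Luke, M. Teboulle and N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. \emph{Math. Program.} 180, 2020. arXiv:1704.08926.

\bibitem{nng2019} I. Necoara, Yu. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.} 175, 2019. arXiv:1504.06298.

\bibitem{rock1970} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{zhang2017} H. Zhang. The restricted strong convexity revisited: analysis of equivalence to error bound and quadratic growth. \emph{Optim. Lett.} 11, 2017. arXiv:1511.01635.

\bibitem{zhang2020} H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. \emph{Math. Program.} 180, 2020.
\end{thebibliography}

\end{document}
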